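# Identifying Total Causal Effects under Partial Homoscedasticity in Linear Models with Feedback and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data rarely determine the effect of an intervention when the causal graph is unknown. For linear Gaussian models, Strieder and Drton showed that a total causal effect is generically identifiable if cause and response have equal error variances. Their theorem requires an acyclic graph and the absence of hidden confounders. In this work, we show that one variance equality remains sufficient among all simple mixed graphs in which the error of the cause is uncorrelated with the other errors. Feedback loops may pass through the cause and the response, and all variables other than the cause may be confounded with each other. The cause may share its error variance with any other variable, and its total effects on all variables are then identified. Examples show that none of our graphical assumptions can be omitted. Furthermore, for models with feedback and independent errors, we determine exactly which groupwise variance equalities identify a given effect. We also show that the effect can be estimated at the parametric rate without knowledge of the graph.

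## 1. Introduction

Structural causal models express each variable as a noisy function of its direct causes, and a graph records which variables enter which equation. In the linear Gaussian case, many graphs explain the same observational distribution while predicting different effects of an intervention. Further assumptions are therefore needed to identify such effects.

One line of research places these assumptions on the error variances. Peters and Bühlmann (2014) proved that a directed acyclic graph (DAG) is identifiable when all error variances are equal; see also Chen, Drton and Wang (2019). Wu and Drton (2023) characterized the equivalence of DAGs when the variances are equal only within groups, and Boege et al. (2024) added equalities among coefficients. Building on the work of Wu and Drton, Strieder and Drton (2024) showed that a single equality, between the error variances of cause and response, generically identifies the total effect.

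All of these results exclude feedback and hidden confounding. An error variance is then a conditional variance, and the proofs rest on this fact. It fails in larger model classes. Indeed, with unrestricted variances, the coefficients of a directed cycle are not identifiable even if the graph is known (Drton, Foygel and Sullivant, 2011; see also Boushehrian, Salehkaleybar and Kiyavash, 2026). Extensions beyond DAGs have assumed that *all* error variances are equal. Under this assumption, Drton, Hollering and Wu (2023) gave sufficient conditions for distinguishing cyclic graphs, and Peña (2018) considered chain graphs with dependent errors. We are not aware of an earlier result that identifies effects from a single variance equality in the presence of feedback or confounding.

In this paper, we prove such a result for simple mixed graphs, that is, graphs with at most one directed or bidirected edge between any two nodes (Section 2). If the cause is unconfounded and shares its error variance with one other variable, then its structural equation and all its total effects are generically identifiable (Section 3). The rest of the graph may remain unidentified. In Section 4, we deduce that penalized likelihood estimates these effects at the parametric rate.

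## 2. Background

In this section, we introduce the models and the causal target, and we fix the notion of identifiability.

### 2.1. Structural Causal Models and Total Causal Effects

Let $X=(X_1,\dots,X_d)$ solve the linear structural causal model (SCM)

$$X=BX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),$$

where $B=[\beta_{k,l}]$ has zero diagonal, $I-B$ is invertible, and $\Omega$ is positive definite. We write $\omega_k=\Omega_{k,k}$ and $\theta=(B,\Omega)$. The covariance and precision matrices are

$$\Sigma(\theta)=(I-B)^{-1}\Omega(I-B)^{-T},\qquad K(\theta)=(I-B)^T\Omega^{-1}(I-B).$$

A *mixed graph* $G$ on $\{1,\dots,d\}$ allows $\beta_{k,l}\ne0$ only if it contains $l\to k$. For $k\neq l$, it allows $\Omega_{k,l}\ne0$ only if it contains $k\leftrightarrow l$. Bidirected edges thus represent hidden confounding. We write $|G|$ for the total number of edges and $p(k)=p_G(k)$ for the set of parents of $k$.

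The graph is *simple* if any two nodes are joined by at most one edge. A simple graph is *complete* if any two nodes are joined. Simple graphs may contain arbitrarily many overlapping directed cycles of length at least three. They were studied by Améndola et al. (2020), and they include the bow-free acyclic graphs of Brito and Pearl (2002).

Throughout, node $i$ is the potential cause. We call it *unconfounded* if no bidirected edge ends at $i$, and we define

$$\mathcal G_i:=\{\text{simple mixed graphs on }\{1,\dots,d\}\text{ in which } i \text{ is unconfounded}\}.$$

Let $a_k^T$ be the $k$-th row of $I-B$, and let $m_k$ be the $k$-th column of $(I-B)^{-1}$. An intervention on $X_i$ replaces the $i$-th equation by $X_i=x_i$. By Cramer's rule, the new system has a unique solution exactly when $(m_i)_i\neq0$. Since $a_k^Tm_i=0$ for $k\ne i$, the *total causal effect* on $X_j$ is then

$$\mathcal C(i\to j):=\frac{\mathrm d}{\mathrm dx_i}\mathbb E[X_j\mid \mathrm{do}(X_i=x_i)]=\frac{(m_i)_j}{(m_i)_i}.$$

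If $i$ is unconfounded, then $\Sigma a_i=\omega_im_i$, and therefore

$$\omega_i=a_i^T\Sigma a_i,\qquad \mathcal C(i\to j)=\frac{(\Sigma a_i)_j}{(\Sigma a_i)_i}.\tag{1}$$

Thus, it suffices to identify the single vector $a_i$.

We write $e_k$ for the $k$-th unit vector and $\mathbb R^P$ for the vectors in $\mathbb R^d$ supported on a set $P$. Further, $x\odot y:=xy^T+yx^T$.

### 2.2. Model Equivalence and Identifiability

As in Wu and Drton (2023), the variance assumptions are given by a fixed partition $\Pi$ of the nodes, with $\omega_k=\omega_l$ whenever $k$ and $l$ lie in the same block. We call a node *tied* if its block has at least two elements. In the setting of Strieder and Drton (2024), the only such block is $\{i,j\}$.

Let $\Theta(G)$ be the set of parameters allowed by $G$ and $\Pi$. It is an open subset of a vector space of dimension $|G|+|\Pi|$. A property holds for *generic* $\theta\in\Theta(G)$ if it holds outside the zero set of a nonzero polynomial on this space. The model of $G$ is $\mathcal M(G):=\{\Sigma(\theta):\theta\in\Theta(G)\}$. For simple $G$, it has dimension $|G|+|\Pi|$; see Appendix B.1.

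We call $\mathcal C(i\to j)$ *generically identifiable in a class* $\mathcal G$ if the following holds for all $\Sigma\in\bigcup_{G\in\mathcal G}\mathcal M(G)$ outside a subset of lower dimension: all parameters that generate $\Sigma$, on all graphs in $\mathcal G$, entail the same well-defined effect. For the class of DAGs, this is the notion used by Strieder and Drton.

This definition gives no information about sparse graphs, whose models have lower dimension. We will therefore prove a statement for each graph separately. It compares the true graph with all graphs that have at most as many edges, in the spirit of the sparsest representations studied by Asiaee et al. (2026) for acyclic models with confounding.

## 3. Homoscedasticity in Cyclic and Confounded SCMs

In this section, we first recall what variance equalities achieve for DAGs and then turn to the class $\mathcal G_i$.

### 3.1. Variance Constraints in Acyclic Models

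In a DAG, $\omega_k$ is the conditional variance of $X_k$ given its parents. If all error variances agree, one can sort the nodes by successive conditional variances.

**Theorem 3.1** (Peters and Bühlmann, 2014). *If $\Pi$ has a single block, then any two DAG parameters with the same covariance matrix coincide.*

A single equality $\omega_i=\omega_j$ still gives an explicit equation in $\Sigma$. Wu and Drton (2023, Theorem 4.1) showed that two DAGs with the same model assign the same parents to every tied node. This leads to the result that we extend.

**Theorem 3.2** (Strieder and Drton, 2024, Theorem 3.3). *If $\{i,j\}$ is the only block of $\Pi$ with more than one element, then $\mathcal C(i\to j)$ is generically identifiable in the class of DAGs.*

Their Example 3.4 shows that the exceptional set is not empty.

### 3.2. Identifiability under Partial Homoscedasticity

Feedback creates two obstacles. First, the error variances become multivalued algebraic functions of $\Sigma$, so the explicit equation is lost. Second, $\varepsilon_i$ may be correlated with the parents of $i$, so regression does not return $a_i$ even if the parents are known.

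We recover $a_i$ from the tangent space $T$ of the model, taken in precision coordinates. If two models of equal dimension overlap in a set of that dimension, they share their tangent spaces at generic points of the overlap. Varying the coefficients of the $i$-th equation shows that $a_i\odot w\in T$ for all $w\in\mathbb R^{p(i)}$. These linear conditions determine $a_i$ up to the space

$$V=\{v\in\mathbb R^{p(i)}:\ v\odot w\in T\text{ for all }w\in\mathbb R^{p(i)}\}.$$

Under full homoscedasticity, $V$ is generically zero. Under a single equality, it can be all of $\mathbb R^{p(i)}$, and this is the difficulty specific to partial homoscedasticity.

Our key step, Lemma B.3, shows that generically $v^TX$ is uncorrelated with $\varepsilon_i$ for every $v\in V$. Hence, regression resolves the ambiguity that the tangent space leaves. The result is a rational formula for $a_i$, and continuing this formula to models with a single nonzero coefficient identifies the parent set. We obtain our main result.

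**Theorem 3.3.** *Let $i$ be tied and let $G\in\mathcal G_i$. For generic $\theta\in\Theta(G)$, the following holds. Let $H$ be either*

1. *a graph in $\mathcal G_i$ with $|H|\le|G|$, or*
2. *a DAG with any number of edges.*

*If $\theta'\in\Theta(H)$ satisfies $\Sigma(\theta')=\Sigma(\theta)$, then $a_i'=a_i$ and $\omega'_i=\omega_i$. Moreover, $\theta$ and $\theta'$ entail the same well-defined total effect $\mathcal C(i\to j)$ for every $j\ne i$.*

The proof is given in Appendix B. When both graphs are DAGs, the conclusion can also be derived from Wu and Drton (2023, Theorem 3.3), so our contribution concerns feedback and confounding. We emphasize that the node tied to $i$ need not be the response, need not be adjacent to $i$, and may itself be confounded. No stability or sign condition is imposed on $B$ or $B'$.

We now pass to generic identifiability in a class of graphs. Consider the class of DAGs, the class of simple directed graphs, or $\mathcal G_i$. In each case, every graph is a subgraph of a complete graph of the class. For complete $G$, the condition $|H|\le|G|$ holds automatically. Thus, if $i$ is tied, all exceptional covariance matrices lie in the images of finitely many proper algebraic sets of parameters. These images have dimension less than $\binom d2+|\Pi|$, which is the dimension of every complete model.

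Next, suppose that $i$ and another node $k$ are untied. Take a complete DAG whose ordering starts with $i,k$, and reverse the edge $i\to k$. Only the two untied equations need to be refitted, so the model is unchanged. However, $\mathcal C(i\to j)$ changes by $\beta_{k,i}$ if $j=k$, and by $\beta_{k,i}\,\mathcal C(k\to j)$ otherwise. Both quantities are generically nonzero.

Finally, suppose that $i$ is the only untied node and that the class has no bidirected edges. Then Theorem 3.3 applies to every $k\ne i$. The identity

$$a_ia_i^T/\omega_i=K-\sum_{k\ne i}a_ka_k^T/\omega_k,$$

together with $(a_i)_i=1$, determines $a_i$ as well. The three cases give the following result.

**Theorem 3.4.** *Let $j\neq i$.*

1. *If $i$ is tied, then $\mathcal C(i\to j)$ is generically identifiable in $\mathcal G_i$. If $i$ and at least one other node are untied, it is not.*
2. *In the class of simple directed graphs, $\mathcal C(i\to j)$ is generically identifiable if and only if $i$ is tied or $i$ is the only untied node. The same criterion holds in the class of DAGs.*

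This contains Theorem 3.2. It also shows that admitting feedback loops of length at least three requires no additional variance assumption.

The next three examples show that none of the graphical assumptions in Theorem 3.3 can be omitted. In each of them, $i=1$, $j=2$ and $\omega_1=\omega_2$. The calculations are in Appendix A.

**Example 3.5** (Confounded cause). The DAG with edges $1\to2$, $3\to2$, $1\to3$ has the same model as the graph with edges $1\to2$, $3\to2$, $1\leftrightarrow3$. The two graphs generically entail different values of $\mathcal C(1\to2)$.

**Example 3.6** (Two-cycles). Let $d=4$, with edges $k\to4$ and $4\to k$ for $k=1,2,3$. This graph has as many edges as a complete DAG. For generic parameters, a second parameter on the same graph has the same $\Sigma,\omega_1,\omega_2,\omega_3$ but a different value of $\mathcal C(1\to2)$.

**Example 3.7** (Denser cyclic competitor). Let $d=7$ and let $G$ have no edges, so that $\mathcal C(1\to2)=0$. Every distribution in $\mathcal M(G)$ is also generated by a complete simple directed graph with $\omega_1'=\omega_2'$ and $\mathcal C(1\to2)=-1$.

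## 4. Causal Inference under Partial Homoscedasticity

The comparison by edge count in Theorem 3.3 is the one made by the Bayesian information criterion, which Améndola et al. (2020) use to search over simple mixed graphs. We now show that the selected model estimates the effect correctly, although the selected graph need not be the true one.

Let $\widehat\Sigma$ be the empirical covariance matrix of $n\ge d$ independent observations. Define the deviance

$$\Delta_n(\theta):=n\Big(\operatorname{tr}\big(K(\theta)\widehat\Sigma\big)-\log\det\big(K(\theta)\widehat\Sigma\big)-d\Big)\ge0 .$$

Choose $\widehat H\in\mathcal G_i$ and $\widehat\theta\in\Theta(\widehat H)$ measurably such that the score $\Delta_n(\widehat\theta)+|\widehat H|\log n$ is within $1$ of its infimum. Let $\widehat{\mathcal C}(i\to j)$ be the effect entailed by $\widehat\theta$, or zero if this effect is undefined.

**Theorem 4.1.** *Let $i$ be tied and $G\in\mathcal G_i$. If the data are generated by a generic $\theta\in\Theta(G)$, then*

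$$\widehat{\mathcal C}(i\to j)-\mathcal C(i\to j)=O_P(n^{-1/2})\qquad\text{for all }j\ne i.$$

The proof is given in Appendix C. The statement is pointwise in $\theta$, and we make no claim that the estimator can be computed efficiently.

## 5. Conclusion

A single equality of error variances identifies total causal effects well beyond DAGs. Among simple mixed graphs, it suffices that the cause is unconfounded and shares its error variance with some other variable. For simple directed graphs, we obtained a necessary and sufficient condition on the variance partition.

Two questions remain. Theorem 3.4 does not decide identifiability in $\mathcal G_i$ when the cause is the only untied node. It would also be useful to have computable confidence regions that account for structure uncertainty in $\mathcal G_i$, as those of Strieder and Drton (2024) do for DAGs.

## References

Améndola, C., Dettling, P., Drton, M., Onori, F. and Wu, J. (2020). Structure learning for cyclic linear causal models. In *Uncertainty in Artificial Intelligence*. arXiv:2006.05978.

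Asiaee, A., Pal, S., O'Quinn, J. and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boege, T., Kubjas, K., Misra, P. and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.

Boushehrian, A., Salehkaleybar, S. and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

Brito, C. and Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Struct. Equ. Model.* **9** 459–474.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* **106** 973–980.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* **33** 1018–1037.

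Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* **39** 865–886.

Drton, M., Hollering, B. and Wu, J. (2023). Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821.

Ghassami, A., Yang, A., Kiyavash, N. and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *International Conference on Machine Learning*.

Griffiths, P. and Harris, J. (1979). Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* **12** 355–452.

Peña, J. M. (2018). Identifiability of Gaussian structural equation models with dependent errors having equal variances. arXiv:1806.08156.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* **101** 219–228.

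Strieder, D. and Drton, M. (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wu, J. and Drton, M. (2023). Partial homoscedasticity in causal discovery with linear models. *IEEE J. Sel. Areas Inf. Theory* **4** 639–650.

## Appendix A: Non-identifiable Examples

**Example 3.5.** Keep the equations of nodes 1 and 2 and put $\varepsilon_3':=\beta_{3,1}\varepsilon_1+\varepsilon_3$. This gives a parameter of the second graph with the same distribution. Regressing $\varepsilon_3'$ on $\varepsilon_1$ inverts the construction. The two effects are $\beta_{2,1}+\beta_{2,3}\beta_{3,1}$ and $\beta_{2,1}$.

**Example 3.6.** We apply an orthogonal transformation to the equations, as in Ghassami et al. (2020). Write $K=L^TL$ with $L=\Omega^{-1/2}(I-B)$. Let $x$ be a unit vector proportional to $L^{-T}e_4$, and put $L':=(I-2xx^T)L$. Then $L'^TL'=K$, and $L'$ differs from $L$ only in its fourth column. If $L'_{4,4}\ne0$, dividing each row of $L'$ by its diagonal entry gives a matrix $I-B'$ on the same graph. The corresponding error variances are $\omega_k'=(L'_{k,k})^{-2}$, so $\omega'_k=\omega_k$ for $k\le3$.

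The new parameter is a rational function of the old one. It therefore suffices to find one point at which the effects differ. Take $\Omega=I$, $\beta_{k,4}=0$ and $\beta_{4,k}=1$ for $k\le3$. Then $x=\frac12(1,1,1,1)^T$, which gives $\beta'_{k,4}=\frac12$, $\beta'_{4,k}=2$ and $\omega_4'=4$. The effect $\mathcal C(1\to2)$ is $0$ for the first parameter and $-1$ for the second.

**Example 3.7.** Let $W_{k,l}=1$ if $l-k\in\{1,2,4\}$ modulo 7, and $W_{k,l}=0$ otherwise. This is the adjacency matrix of the classical Paley tournament. With $\mathbf 1$ the all-ones vector,

$$W+W^T=\mathbf 1\mathbf 1^T-I,\qquad W^TW=\mathbf 1\mathbf 1^T+2I.$$

Hence $(I-W)^T(I-W)=4I$. For any diagonal $\Omega$, the parameter $B'=\Omega^{1/2}W\Omega^{-1/2}$, $\Omega'=4\Omega$ thus has covariance matrix $\Omega$. Since $(I-W)^{-1}=(I-W)^T/4$, it entails $\mathcal C(1\to2)=-\sqrt{\omega_2/\omega_1}=-1$.

## Appendix B: Proof of Theorem 3.3

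We use the following standard facts on semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 9; van den Dries, 1998, Chapters 4, 6 and 7).

- **(S1)** Closures of semialgebraic sets, and their images under semialgebraic maps, are semialgebraic and have no larger dimension. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- **(S2)** A surjective semialgebraic map has a semialgebraic right inverse.
- **(S3)** Given a semialgebraic map on a set of dimension $r$, one can remove a closed semialgebraic set of dimension less than $r$ so that the remainder is a $C^1$ submanifold on which the map is $C^1$.

Throughout, $i$ is tied, and $h\neq i$ is a node in its block. We abbreviate $a:=a_i$ and $\lambda:=1/\omega_i$.

### B.1. Tangent Spaces

For $G\in\mathcal G_i$ and $\theta\in\Theta(G)$, let $T(\theta)$ be the image of the differential $\mathrm dK_\theta$ of $K$ on $\Theta(G)$.

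**Lemma B.1.** *For every $\theta\in\Theta(G)$,*

$$a\odot w\in T(\theta)\quad\text{for all }w\in\mathbb R^{p(i)},\tag{2}$$

$$e_i\odot(Ke_i)-2\lambda aa^T\in T(\theta).\tag{3}$$

*Proof.* Since $i$ is unconfounded,

$$K=\lambda aa^T+\sum_{k,l\ne i}(\Omega^{-1})_{k,l}\,a_ka_l^T.$$

Varying the $i$-th row of $B$ gives (2).

For (3), let $D_t:=I+(t-1)e_ie_i^T$ and $\theta_t:=(D_t^{-1}BD_t,\Omega)\in\Theta(G)$. We have $D_t\Omega^{-1}D_t=\Omega^{-1}+(t^2-1)\lambda e_ie_i^T$, and thus

$$D_tKD_t=K(\theta_t)+(t^2-1)\lambda\, a(\theta_t)a(\theta_t)^T.$$

Differentiating at $t=1$ gives (3). ∎

Call $\theta$ *regular* if $\mathrm dK_\theta$ is injective and $aa^T\notin T(\theta)$. The regular points form the complement of an algebraic subset of $\Theta(G)$, and $T(\theta)$ varies continuously on them.

Every point $(0,\Omega)$ with diagonal $\Omega$ is regular. Indeed, at such a point,

$$\mathrm dK(\dot B,\dot\Omega)=-\Omega^{-1}\dot B-\dot B^T\Omega^{-1}-\Omega^{-1}\dot\Omega\,\Omega^{-1}.\tag{4}$$

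This map is injective because $G$ is simple, as observed by Améndola et al. (2020, Lemma 6). In particular, $\dim\mathcal M(G)=|G|+|\Pi|$. The diagonal of (4) is constant on the blocks of $\Pi$. Since $i$ is tied, $aa^T=e_ie_i^T$ is not in the image.

The next lemma shows that, at certain points, the class of $\lambda aa^T$ modulo $T(\theta)$ determines $a$.

**Lemma B.2.** *Let $\theta\in\Theta(G)$ have diagonal $\Omega$. Suppose that $m_i$ vanishes on $p(i)$ and that $m_h$ vanishes on $p(h)$. If $u\in\mathbb R^d$ satisfies*

$$u^T\Sigma u=1,\qquad uu^T-\lambda aa^T\in T(\theta),\tag{5}$$

*then $u=\pm\sqrt\lambda\,a$.*

*Proof.* For $k\in\{i,h\}$, the identity $(I-B)m_k=e_k$ gives

$$m_k^T\,\mathrm dK(\dot B,\dot\Omega)\,m_k=-\frac{2(\dot Bm_k)_k}{\omega_k}-\frac{\dot\omega_k}{\omega_k^2}=-\frac{\dot\omega_k}{\omega_k^2}.$$

Hence $m_i^TZm_i=m_h^TZm_h$ for all $Z\in T(\theta)$. Taking $Z=uu^T-\lambda aa^T$ yields $(u^Tm_i)^2=\lambda+(u^Tm_h)^2$, so $\omega_i(u^Tm_i)^2\geq1$.

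On the other hand, $1=u^T\Sigma u=\sum_k\omega_k(u^Tm_k)^2$. Therefore $(u^Tm_i)^2=\lambda$ and $u^Tm_k=0$ for all $k\ne i$. This proves the claim, because $(a_k)$ and $(m_k)$ are dual bases. ∎

### B.2. An Orthogonality Lemma

For $P\subseteq\{1,\dots,d\}\setminus\{i\}$, define

$$V_P(\theta):=\{v\in\mathbb R^P:\ v\odot w\in T(\theta)\text{ for all }w\in\mathbb R^P\}.$$

This space depends on $G$ and $\theta$ only through $T(\theta)$.

On the regular points, the orthogonal projection $R(\theta)$ onto $T(\theta)^\perp$ is a rational function of $\theta$ without poles. The space $V_P(\theta)$ is the kernel of the map $v\mapsto\big(R(\theta)(v\odot e_l)\big)_{l\in P}$ on $\mathbb R^P$. Let $\Theta^\circ(G)$ be the set of regular points at which each of these finitely many maps attains its maximal rank. It is the complement of a proper algebraic subset of $\Theta(G)$, and hence open and dense.

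By Cramer's rule, $V_P$ has a rational basis near each point of $\Theta^\circ(G)$. Thus the orthogonal projection matrix $S_P(\theta)$ onto $V_P(\theta)$ is rational and has no poles on $\Theta^\circ(G)$.

**Lemma B.3.** *For all $\theta\in\Theta^\circ(G)$ and all $v\in V_{p(i)}(\theta)$, we have $v^T\Sigma a=0$.*

The first step of the proof is an instance of the classical linearity of the fibers of the Gauss map (Griffiths and Harris, 1979), and we prove the form that we need. Chiantini and Ottaviani (2012) use related tangency arguments for tensor decompositions.

*Proof.* Write $V=V_{p(i)}$ and $S=S_{p(i)}$. Decompose

$$a=a^\circ+y,\qquad y\in V,\qquad v^T\Sigma a^\circ=0\ \text{ for all }v\in V,$$

and put

$$q:=y^T\Sigma y=\omega_i-(a^\circ)^T\Sigma a^\circ.$$

The functions $a^\circ$ and $q$ are rational and have no poles on $\Theta^\circ(G)$. We must show that $q=0$.

**Step 1: $q$ is constant along certain lines in the model.** Locally, $S=\sum_rv_rv_r^T$ for a smooth orthonormal basis $(v_r)$ of $V$. By the definition of $V$, both $S$ and its partial derivatives $\partial_\alpha S=\sum_rv_r\odot\partial_\alpha v_r$ lie in $T$. Hence there is a unique smooth vector field $\xi$ on $\Theta^\circ(G)$ with $\mathrm dK(\xi)=S$. Differentiating this equation gives

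$$\sum_\gamma\xi_\gamma\,\partial_\gamma\partial_\alpha K=\partial_\alpha S-\mathrm dK(\partial_\alpha\xi)\in T.$$

Let $\theta_s$ be the integral curve of $\xi$ through a point $\theta\in\Theta^\circ(G)$, and mark values at $\theta_s$ by the subscript $s$. By the last display, the derivatives in $s$ of the basis vectors $\partial_\alpha K(\theta_s)$ of $T(\theta_s)$ lie in $T(\theta_s)$. This basis thus solves a linear differential equation that preserves its span, so $T(\theta_s)$ is constant. Consequently, $V$ and $S$ are constant along the curve, and

$$K(\theta_s)=K(\theta)+sS(\theta).\tag{6}$$

By (2), $v:=a_s-a$ lies in $V$. Hence $a_sa_s^T-aa^T=a\odot v+vv^T\in T$. Since $Se_i=0$, equations (3) and (6) give $\lambda_sa_sa_s^T-\lambda aa^T\in T$. As $aa^T\notin T$, it follows that $\lambda_s=\lambda$.

Moreover, $S\Sigma a^\circ=0$. Thus $(K+sS)\Sigma a^\circ=a^\circ$, that is, $\Sigma_sa^\circ=\Sigma a^\circ$. Together with $a_s-a^\circ\in V$, this shows that

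$$a^\circ(\theta_s)=a^\circ(\theta),\qquad q(\theta_s)=q(\theta).\tag{7}$$

**Step 2: A curve along which $S$ becomes diagonal.** Suppose that $q\neq0$ at some point of $\Theta^\circ(G)$. Fix the error variances at their values at this point, and call the resulting diagonal matrix $\Omega_*$. Let $x_1,\dots,x_{|G|}$ be the remaining parameters, one for each edge.

There are polynomials $g\ne0$ and $f_{k,l}$ in $x$ such that, at every parameter with $g(x)\ne0$,

$$\theta\in\Theta^\circ(G),\qquad q\ne0,\qquad S_{k,l}=f_{k,l}/g.$$

Choose an integer $N\geq2$ larger than their degrees, and define the curve $\theta(\tau)$ by $x_r=\tau^{N^r}$. Distinct monomials of these polynomials become distinct powers of $\tau$. Hence $g\neq0$ along the curve for small $\tau>0$, and this remains true if we change the signs of any of the $x_r$. The functions $S(\tau)$, $a^\circ(\tau)$ and $q(\tau)$ along the curve are rational and bounded as $\tau\downarrow0$. They therefore extend analytically to $\tau=0$.

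We claim that $E:=S(0)$ is diagonal. Suppose that $E_{k,l}\ne0$ for some $k\neq l$. Then $f_{k,l}$ and $g$ have the same monomial of lowest order in $\tau$, and $E_{k,l}$ is the ratio of its two coefficients. This limit does not change when we change the signs of some $x_r$.

Now change the signs on all edges at $k$. With $D:=I-2e_ke_k^T$, this is the linear automorphism $(B,\Omega)\mapsto(DBD,D\Omega D)$ of $\Theta(G)$. It sends $K$ to $DKD$, hence $T$ to $DTD$, $V$ to $DV$, and $S$ to $DSD$. It thus reverses the sign of $S_{k,l}$, which is a contradiction.

So $E$ is the projection onto $\mathbb R^J$ for some set $J$. The point $\theta_*:=(0,\Omega_*)$ is regular, so $E\in T(\theta_*)$ by continuity. By (4), the diagonal of $E$ is constant on the blocks of $\Pi$.

**Step 3: A sign contradiction.** Let $\operatorname{pr}$ be the orthogonal projection onto $T(\theta_*)$. The map $\operatorname{pr}\circ K$ has an analytic local inverse at $\theta_*$. On a small rectangle around $(0,0)$, define the analytic map $\theta(\tau,s)$ by

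$$\operatorname{pr}K(\theta(\tau,s))=\operatorname{pr}\big(K(\theta(\tau))+sS(\tau)\big).\tag{8}$$

By Step 2, the parameter $\big(0,(\Omega_*^{-1}+sE)^{-1}\big)$ belongs to $\Theta(G)$ for small $s$. It solves (8) at $\tau=0$, so it equals $\theta(0,s)$. In particular, $\theta(0,s)$ is rational in $s$.

All derivatives $\partial_\tau^\nu\theta(0,s)$ are also real rational functions of $s$. To see this, differentiate (8) $\nu$ times at $\tau=0$. This gives a linear system for $\partial_\tau^\nu\theta(0,s)$. Its matrix $\operatorname{pr}\circ\,\mathrm dK_{\theta(0,s)}$ is rational in $s$ and invertible near $s=0$. Since $K$ is a rational map, its right-hand side is a polynomial in the lower derivatives, with coefficients rational in $s$. The assertion follows by induction.

Now put

$$y(\tau,s):=a(\theta(\tau,s))-a^\circ(\tau)=\sum_{\nu\ge0}y_\nu(s)\tau^\nu.$$

Each $y_\nu$ is a vector of real rational functions. Fix a small $\tau>0$. By (6) and the local uniqueness in (8), the map $s\mapsto\theta(\tau,s)$ agrees near $s=0$ with the integral curve through $\theta(\tau)$. Thus (7) gives

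$$S(\tau)\,y(\tau,s)=y(\tau,s),\qquad y(\tau,s)^T\,\Sigma(\theta(\tau,s))\,y(\tau,s)=q(\tau).\tag{9}$$

By analyticity, first in $s$ and then in $\tau$, these identities hold on the whole rectangle.

Since $q(\tau)\ne0$ for small $\tau>0$, there is a least $\nu$ with $y_\nu\not\equiv0$. The coefficient of $\tau^\nu$ in the first identity of (9) shows that $y_\nu(s)\in\mathbb R^J$. The coefficient of $\tau^{2\nu}$ in the second identity then gives

$$\sum_{l\in J}\frac{\big(y_\nu(s)\big)_l^2}{(\Omega_*^{-1})_{l,l}+s}=c,$$

where $c$ does not depend on $s$. Evaluating at a small $s$ with $y_\nu(s)\neq0$ shows that $c>0$. But this is an identity of rational functions, so it holds for all but finitely many real $s$. For sufficiently negative $s$, its left-hand side is nonpositive. This contradiction proves $q=0$. ∎

### B.3. Comparing Two Graphs

*Proof of Theorem 3.3.* The condition $(m_i)_i\ne0$ holds at $B=0$, and hence generically. By (1), it therefore suffices to prove $a'=a$. Since there are finitely many graphs, we may fix $H$. By (S1), we only need to show that the semialgebraic set

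$$\{\theta\in\Theta(G):\ K(\theta')=K(\theta)\text{ and }a'\ne a\text{ for some }\theta'\in\Theta(H)\}$$

has empty interior.

Suppose otherwise. By (S2) and (S3), there are a nonempty open set $U\subseteq\Theta^\circ(G)$ and a $C^1$ map $\theta\mapsto\theta'$ from $U$ to $\Theta(H)$ with $K(\theta')=K(\theta)$ and $a'\neq a$. Write $T'(\theta')$ for the tangent space belonging to $H$. The chain rule gives $T(\theta)\subseteq T'(\theta')$. Applying (3) to both graphs, we obtain

$$\lambda'a'a'^T-\lambda aa^T\in T'(\theta')\qquad\text{for }\theta\in U.\tag{10}$$

Suppose first that $H$ is a DAG. Then $m_k'$ is supported on $k$ and its descendants, so it vanishes on $p_H(k)$. By (1) and (10), Lemma B.2 applies to $H$ and $\theta'$ with $u=\sqrt\lambda\,a$. Thus $a$ and $a'$ are proportional. Both have $i$-th entry 1, so $a=a'$, which is a contradiction.

Now suppose that $H\in\mathcal G_i$ and $|H|\le|G|$. We have

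$$|G|+|\Pi|=\dim T(\theta)\le\dim T'(\theta')\le|H|+|\Pi|.$$

Hence $|H|=|G|$ and $T(\theta)=T'(\theta')$. Since $\mathrm dK_\theta$ is injective, the differential of $\theta\mapsto\theta'$ is invertible. After shrinking $U$, this map is a diffeomorphism onto an open subset of $\Theta^\circ(H)$. The situation is now symmetric in $G$ and $H$.

**Step 1: $a'$ is a rational function of $\theta$.** Let $P:=p_H(i)$. For $\theta\in\Theta^\circ(G)$, consider the following linear equations for $b\in e_i+\mathbb R^P$:

$$R(\theta)(b\odot e_l)=0\quad(l\in P),\qquad S_P(\theta)\,\Sigma(\theta)\,b=0.\tag{11}$$

Their coefficients are rational in $\theta$. A solution $z\in\mathbb R^P$ of the homogeneous system lies in $V_P(\theta)$ and satisfies $z^T\Sigma z=0$, so $z=0$. Therefore (11) has a unique least-squares solution $b(\theta)\in e_i+\mathbb R^P$. It is a real rational function defined on all of $\Theta^\circ(G)$.

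For $\theta\in U$, the two graphs have the same $\Sigma$, $T$ and $V_P$. By (2) and Lemma B.3, both applied to $H$, the vector $a'$ solves (11). Hence $b(\theta)=a'$ on $U$.

**Step 2: The parent sets agree.** By (1) and (10), the rational function

$$R(\theta)\left(\frac{b(\theta)b(\theta)^T}{b(\theta)^T\Sigma(\theta)\, b(\theta)}-\lambda aa^T\right)$$

vanishes on $U$, and hence on all of $\Theta^\circ(G)$. Thus, at each point of $\Theta^\circ(G)$, the vector $u=b/\sqrt{b^T\Sigma b}\in\mathbb R^{P\cup\{i\}}$ satisfies (5).

The set $\Theta^\circ(G)$ is dense, $R$ is continuous at regular points, and the condition $u^T\Sigma u=1$ bounds $u$ locally. Passing to a convergent subsequence, we see that (5) has a solution $u\in\mathbb R^{P\cup\{i\}}$ at every regular point of $\Theta(G)$.

Let $l\in p_G(i)$, and take $\theta=(\beta e_ie_l^T,I)$ with $\beta\ne0$ so small that $\theta$ is regular. At this point, $m_l=e_l+\beta e_i$ and $m_k=e_k$ for $k\ne l$. Since $G$ is simple, $i\notin p_G(l)$. Hence every $m_k$ vanishes on $p_G(k)$. Lemma B.2 gives $u=\pm(e_i-\beta e_l)$, and therefore $l\in P$.

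We have shown that $p_G(i)\subseteq p_H(i)$. By symmetry, the two sets are equal.

**Step 3: The coefficients agree.** Since $P=p_G(i)$, equation (2) and Lemma B.3, now applied to $G$, show that $a$ also solves (11) on $U$. By uniqueness, $a=a'$. This contradiction completes the proof. ∎

## Appendix C: Proof of Theorem 4.1

*Proof.* Let $r:=|G|+|\Pi|$, and let $\mathcal M$ be the union of the models $\mathcal M(H)$ over all $H\in\mathcal G_i$ with $|H|\le|G|$. This set has dimension $r$, and the models with $|H|<|G|$ have smaller dimension.

Apply Theorem 3.3 to every graph in $\mathcal G_i$ with exactly $|G|$ edges. Together with (S1) and (S3), this yields a closed semialgebraic set $\mathcal Z$ of dimension less than $r$ with the following properties:

- It contains all models $\mathcal M(H)$ with $H\in\mathcal G_i$ and $|H|<|G|$.
- The set $\mathcal M\setminus\mathcal Z$ is a $C^1$ submanifold.
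- On $\mathcal M\setminus\mathcal Z$, the effects entailed by graphs with at most $|G|$ edges are single-valued $C^1$ functions of the covariance matrix.

The parametrization of $\mathcal M(G)$ has generic rank $r$, so $\Sigma:=\Sigma(\theta)\notin\mathcal Z$ for generic $\theta$. Fix such a $\theta$.

For any parameter, the deviance equals $n\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $\widehat\Sigma^{1/2}K\widehat\Sigma^{1/2}$. The function $\mu-1-\log\mu$ is comparable to $(\mu-1)^2$ near $1$ and is bounded away from zero outside any neighborhood of $1$. Since $\widehat\Sigma-\Sigma=O_P(n^{-1/2})$, we have $\Delta_n(\theta)=O_P(1)$. The choice of $(\widehat H,\widehat\theta)$ therefore gives

$$\Delta_n(\widehat\theta)+\big(|\widehat H|-|G|\big)\log n\le\Delta_n(\theta)+1=O_P(1).\tag{12}$$

It follows that $|\widehat H|\le|G|$ with probability tending to one, and that $\Delta_n(\widehat\theta)=O_P(\log n)$. Hence $\Sigma(\widehat\theta)\to\Sigma$ in probability. As $\mathcal Z$ is closed, we have $\Sigma(\widehat\theta)\in\mathcal M\setminus\mathcal Z$, and thus $|\widehat H|=|G|$, with probability tending to one.

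Now (12) gives $\Delta_n(\widehat\theta)=O_P(1)$, so $\Sigma(\widehat\theta)-\Sigma=O_P(n^{-1/2})$. A $C^1$ function on a $C^1$ submanifold is locally Lipschitz, and the claim follows. ∎
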